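\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\HH}{\mathcal H}
\newcommand{\EZ}{\mathcal E_{\mathcal Z}}
\newcommand{\fZ}{\vec f_{\mathcal Z}}
\newcommand{\DD}{\mathcal D}
\newcommand{\FF}{\mathcal F}
\newcommand{\ee}{\mathbf e}
\newcommand{\ii}{\mathbf i}
\begin{document}

\title{Sharp logarithmic rates for the dimension reduction directions of sparse gradient learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse gradient learning (SGL), due to Ye and Xie, selects variables by penalizing the RKHS norms of the partial derivatives, and obtains dimension reduction directions from their RKHS Gram matrix. We show that these directions can converge only logarithmically while the gradient converges polynomially. Our example is a linear model on $[-1,1]^p$, $p\ge15$, with two relevant variables, one of which has a small fixed coefficient. Take a Gaussian kernel of width at least $5$. With probability tending to one, every tuning that selects the right variables and has bandwidth at least $n^{-\gamma}$, $\gamma<1/p$, makes an angular error of at least $c/\log n$. This order is attained. We also determine the worst case when the gradient lies in the RKHS. Under the usual regularity conditions, a randomized tuning has expected errors $\alpha_n$ with $\sum_n\alpha_n/n<\infty$. Conversely, every nonincreasing sequence with this property is a lower bound, over the same tunings, for some smooth kernel. A ridge refit on the selected variables restores a polynomial rate.
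\end{abstract}

\noindent\textbf{Keywords:} gradient learning, variable selection, effective dimension reduction, lower bound, Gaussian kernel.

\section{Introduction}

A regression with many variables becomes easier to interpret once we know which variables matter and through which linear combinations they act. The gradient of the regression function answers both questions. Its nonzero components mark the relevant variables, and its values span the effective dimension reduction (EDR) space \cite{XTLZ}.

Mukherjee and Zhou \cite{MZ} estimated the gradient in a reproducing kernel Hilbert space (RKHS) with a ridge penalty. Polynomial rates for gradient estimates of this kind are proved in \cite{MZ,MWZ,Lv}. Directions are then extracted from the Gram matrix of the estimated partial derivatives, computed either in $L^2$ or in the RKHS. Mukherjee, Wu and Zhou \cite{MWZ} report almost identical empirical results for the two choices. Other gradient-based estimators of the EDR space have polynomial rates \cite{FL}, and even the parametric rate for suitable known designs \cite{YXKH}.

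Ye and Xie \cite{YX} replaced the ridge penalty by a sum of RKHS norms and kept the RKHS Gram matrix. Their method, sparse gradient learning (SGL), returns both a set of variables and sparse directions from one convex program. Their error analysis concerns the $L^2$ error of the gradient. Selection consistency was later proved for related procedures \cite{YLW,HWL}. Neither kind of result controls the RKHS Gram matrix, and we know of no earlier upper or lower rate for the directions of SGL.

In this article we show that the worst-case rate for these directions is logarithmic, and we identify it exactly. The slow rate already occurs for a linear model and the Gaussian kernel. It holds simultaneously for all tunings that select the right variables and have bandwidth at least $n^{-\gamma}$, $\gamma<1/p$. So even a tuning rule that knows the true direction cannot avoid it within this range.

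The cause is unequal smoothing. A sum of norms acts like a ridge penalty whose parameter is inversely proportional to the norm of each component \cite{LZ,Bach}. Small components are therefore cut off earlier in the spectrum of the kernel than large ones. This hardly matters in $L^2$. The squared RKHS norm, however, can be spread over all of the roughly $\log n$ dyadic spectral scales that the data resolve. Losing a few scales then changes it by a fraction of order $1/\log n$. The closest phenomenon we know is that the LASSO cannot combine consistent selection with root-$n$ estimation \cite{Zou}. There the loss can be an arbitrarily slowly growing factor. Here the sample size needed for accuracy $\varepsilon$ changes from a power of $1/\varepsilon$ to $e^{c/\varepsilon}$.

Section~\ref{sec:results} gives the definitions and theorems. Section~\ref{sec:analysis} proves a lower bound in terms of a spectral quantity of the kernel, and then the upper bounds. Section~\ref{sec:examples} evaluates this quantity for the Gaussian kernel and for kernels built to have a prescribed rate. Section~\ref{sec:discussion} discusses the scope of the results.

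\section{The directions of sparse gradient learning}\label{sec:results}

\subsection{Basic definitions}

Let $\mathcal Z=\{(x_i,y_i)\}_{i=1}^n$ be an i.i.d.\ sample from a distribution $\rho$ on $X\times\mathbb R$, with $X\subset\mathbb R^p$ compact. Write $\rho_X$ for the marginal and $f_\rho$ for the regression function. Let $\HH$ be the RKHS of a Mercer kernel $K$ on $X$. For $\vec f=(f^1,\dots,f^p)\in\HH^p$ put
\[
\EZ(\vec f)=\frac1{n^2c_s}\sum_{i,j=1}^n\omega^s(x_j-x_i)\big(y_j-y_i-\vec f(x_i)\cdot(x_j-x_i)\big)^2,
\qquad \Omega(\vec f)=\sum_{j=1}^p\|f^j\|_K ,
\]
where $\omega^s(x)=e^{-|x|^2/(2s^2)}$, $\bar s=\min(s,1)$ and $c_s=\bar s^{\,p+2}$. The SGL estimator is
\begin{equation}\label{sgl}
\fZ\in\arg\min_{\vec f\in\HH^p}\ \EZ(\vec f)+\lambda\Omega(\vec f).
\end{equation}
The factor $c_s$ is only a normalization: the regularization parameter of \cite{YX} is $c_s\lambda$. Variable $j$ is \emph{selected} if $f^j_{\mathcal Z}\neq0$ and \emph{discarded} otherwise. It is \emph{relevant} if $\partial_jf_\rho\ne0$ in $L^2_{\rho_X}$.

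The EDR space is the range of $\int\nabla f_\rho\nabla f_\rho^Td\rho_X$. We take its dimension $r\ge1$ as known. SGL estimates it by the span of the $r$ leading eigenvectors of $\Xi(\fZ)$, where
\[
\Xi(\vec f)=\big[\langle f^j,f^k\rangle_K\big]_{j,k=1}^p .
\]

\begin{definition}
The direction error $\Delta(\vec f)$ is the sine of the largest principal angle between the EDR space and the span of the $r$ leading eigenvectors of $\Xi(\vec f)$. Ties may be broken in any way, and $\Delta(0)=1$.
\end{definition}

The dimension, the kernel and the distribution are fixed as $n\to\infty$. We write w.h.p.\ for ``with probability tending to one''. Positive constants $c,C$ may change from line to line, and never depend on $n$, $s$ or $\lambda$.

\subsection{Error analysis}

All our lower bounds use the model
\begin{equation}\label{model}
y=x^1+\beta x^2+\epsilon,\qquad x\text{ uniform on }X=[-1,1]^p,\qquad p\ge15,
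\end{equation}
where $\epsilon$ is independent of $x$ and has density proportional to $(1-\epsilon^2)^3$ on $[-1,1]$. The gradient is the constant vector $b=\ee_1+\beta\ee_2$. Fix $\gamma\in[\frac1{2p},\frac1p)$ and define
\[
\Delta_n^*=\inf\big\{\Delta(\fZ):\ s\ge n^{-\gamma},\ \lambda>0,\ \fZ\text{ discards at least }13\text{ variables}\big\}.
\]
The infimum is taken after the data are seen. It covers every correct selection with $s\ge n^{-\gamma}$, including arbitrarily large bandwidths. For comparison, when $s\ll n^{-1/p}$ a typical sample point has no neighbor within distance $s$.

\begin{theorem}\label{thm:gauss}
Let $K_\sigma(x,x')=e^{-|x-x'|^2/(2\sigma^2)}$ with $\sigma\ge5$. In model \eqref{model}, for every sufficiently small fixed $\beta>0$, w.h.p.\ $c\,\alpha_n\le\Delta_n^*\le C\alpha_n$, where
\[
\alpha_n=\frac1{\log n}\quad\text{if }K=K_\sigma,\qquad\qquad
\alpha_n=\frac{(\log\log n)^{p/2}}{(\log n)^{1+p/2}}\quad\text{if }K=1+K_\sigma .
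\]
\end{theorem}

The Gaussian RKHS contains no nonzero constants \cite{SHS}. Adding a constant to the kernel puts them in (see also \cite{DZ}), so the second example meets every assumption that \cite[Theorem 1]{YX} places on $K$ and $\rho$.

For general upper bounds we use the following conditions.
\begin{itemize}
\item[(C1)] The response and $\nabla f_\rho$ are bounded. The marginal has a bounded density $q$ that is H\"older continuous on $X$ with exponent $\theta\in(0,1]$, and $\rho_X\{x:d(x,\partial X)<t\}\le Ct$. Also $|f_\rho(x')-f_\rho(x)-\nabla f_\rho(x)\cdot(x'-x)|\le C|x'-x|^2$ on $X\times X$.
\item[(C2)] $\nabla f_\rho\in\HH^p$.
\item[(C2$'$)] There are $\vec g_n\in\HH^p$ with $\|\vec g_n-\nabla f_\rho\|_{L^2_{\rho_X}}\le1/n$ and $\Omega(\vec g_n)\le n^{o(1)}$.
\end{itemize}
Conditions (C1) and (C2) are the setting of \cite{YX}. The Taylor bound is also used there, and for convex $X$ it follows from (C2) and $K\in C^2$. Condition (C2$'$) is slightly weaker than (C2).

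\begin{theorem}\label{thm:upper}
Assume {\rm(C1)} and {\rm(C2$'$)}. Take $s=n^{-1/(2(p+2+2\theta))}$ and $\lambda=s^{\theta U}$, where $U$ is uniform on $[\frac14,\frac12]$ and independent of the data.
\begin{enumerate}
\item[\rm(a)] For large $n$, the following hold with probability at least $1-1/n$. SGL selects exactly the relevant variables, and $\|\fZ-\nabla f_\rho\|_{L^2_{\rho_X}}\le n^{-c}$. The minimizer $\vec f_{\rm ridge}$ of $\EZ(\vec f)+\lambda\sum_j\|f^j\|_K^2$, with the discarded components held at zero, satisfies $\Delta(\vec f_{\rm ridge})\le n^{-c}$.
\item[\rm(b)] If {\rm(C2)} holds, then $\mathbb E\Delta(\fZ)=o(1/\log n)$ and $\sum_n n^{-1}\,\mathbb E\Delta(\fZ)<\infty$.
\end{enumerate}
\end{theorem}

The next theorem shows that part (b) cannot be improved, and that no rate survives under (C2$'$) alone.

\begin{theorem}\label{thm:any}
Let $p\ge15$ and let $(\alpha_n)$ be any nonincreasing sequence tending to zero. There is a $C^\infty$ Mercer kernel on $[-1,1]^p$ such that, for every sufficiently small fixed $\beta>0$, model \eqref{model} satisfies {\rm(C1)} and {\rm(C2$'$)} and
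\[
\Delta_n^*\ge c\,\alpha_n\qquad\text{w.h.p.}
\]
If $\sum_n\alpha_n/n<\infty$, then {\rm(C2)} holds as well.
\end{theorem}

Thus a nonincreasing sequence is a lower bound for $\Delta_n^*$, for some kernel satisfying (C2), if and only if $\sum_n\alpha_n/n<\infty$. For example, $1/(\log n\,(\log\log n)^a)$ is such a lower bound exactly when $a>1$.

\begin{remark}
Theorem~\ref{thm:upper}(a) applies to every example in Theorems~\ref{thm:gauss} and~\ref{thm:any}. In each of them, the same loss, kernel and Gram matrix give a polynomial rate once the norms in the penalty are squared.
\end{remark}

\begin{remark}
We do not invoke \cite[Theorem 1]{YX}. The regularization parameter in its arXiv statement corresponds to $\lambda=s^{2\theta}/c_s\to\infty$, for which \eqref{op} below gives $\fZ=0$ w.h.p. A factor $c_s$ appears to be missing there. Theorem~\ref{thm:upper}(a) supplies the polynomial convergence that we need.
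\end{remark}

\section{Convergence Analysis}\label{sec:analysis}

\subsection{The Lower Bound}

In this subsection the data follow \eqref{model} with $0<\beta\le1/4$, and $\|\cdot\|$ is the norm of $L^2_{\rho_X}$. The kernel has the form
\begin{equation}\label{kernel}
K(x,x')=\kappa+\chi(x)\chi(x')e^{x\cdot x'/\sigma^2},\qquad\kappa\in\{0,1\},
\end{equation}
where $\chi\in C^\infty(X)$ is positive and invariant under permutations and sign changes of the coordinates. The Gaussian kernel has $\kappa=0$ and $\chi(x)=e^{-|x|^2/(2\sigma^2)}$.

Let $L_K$ be the integral operator of $K$ on $L^2_{\rho_X}$, and define
\[
V(t)=\min_{f\in\HH}\Big\{\|f\|_K^2+\frac{\|f-1\|^2}t\Big\}=\langle1,(L_K+t)^{-1}1\rangle,\qquad
\psi(t)=-tV'(t)=t\|(L_K+t)^{-1}1\|^2 .
\]
At the minimizer, $\|f-1\|^2/t=\psi(t)$, so $\psi\le V$. Multiplying $t$ by $N\ge1$ changes each of $V$ and $\psi$ by a factor of at most $N$.

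\begin{proposition}\label{prop:lower}
Suppose that $\psi(t)=t^{o(1)}$ as $t\to0$. Suppose also that there is $C_1$ such that, for every $N>1$ and all sufficiently small $t$,
\begin{equation}\label{slow}
\psi(t)\le C_1\psi(t')\qquad\text{for }t\le t'\le Nt .
\end{equation}
Then {\rm(C2$'$)} holds, and for every sufficiently small fixed $\beta>0$, w.h.p.
\[
\Delta_n^*\ge c\beta\min_{1/n\le t\le1}\frac{\psi(t)}{V(t)} .
\]
\end{proposition}

We assume these hypotheses for the rest of the subsection. Constants here do not depend on $\beta$, although the required size of $n$ may.

\subsubsection{Approximation Error Estimation}

Since $V(t)=\int_t^\infty\psi(t')\,dt'/t'$, the hypotheses give $V(t)=t^{o(1)}$ and $\psi(t)/V(t)\to0$ as $t\to0$. For large $n$, the minimizer $h_n$ for $t=n^{-3}$ satisfies
\begin{equation}\label{hn}
\|h_n-1\|\le1/(2n),\qquad\|h_n\|_K\le n^{o(1)} .
\end{equation}
This gives (C2$'$) with $\vec g_n=h_nb$. We also need $V$ and $\psi$ to be stable under a change of the data norm.

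\begin{lemma}\label{lem:form}
Let $B$ be a quadratic form with $C_0^{-1}\|g\|^2\le B(g)\le C_0\|g\|^2$. Let $h$ minimize $\|f\|_K^2+B(f-1)/t$, let $V_B(t)$ be the minimum, and put $\psi_B(t)=B(h-1)/t$. Then
\[
V(C_0t)\le V_B(t)\le V(t/C_0),\qquad\psi_B(t)\le C\psi(t),
\]
with $C$ depending only on $C_0$. If $B$ is the squared norm of a weighted $L^2$ space, then $\psi_B\asymp\psi$.
\end{lemma}

\begin{proof}
The bounds on $V_B$ follow by comparing objectives. Using $h$ as a competitor at $2t$ gives $V_B(2t)\le V_B(t)-\psi_B(t)/2$. Hence
\[
\psi_B(t)\le2\big(V(t/C_0)-V(2C_0t)\big)=2\int_{t/C_0}^{2C_0t}\psi(t')\frac{dt'}{t'}\le C\psi(t).
\]
For the last claim, exchange the two $L^2$ norms.
\end{proof}

\subsubsection{Sample Error Estimation}

Let
\[
\Sigma_s(x)=\frac1{c_s}\int_X\omega^s(x'-x)(x'-x)(x'-x)^Td\rho_X(x'),
\]
and let $\hat\Sigma_s(x)$ be the same integral against the empirical measure. Every $x\in X$ is a vertex of a cube of side $\bar s$ contained in $X$. Therefore
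\begin{equation}\label{elliptic}
C_0^{-1}I\preceq\Sigma_s(x)\preceq C_0I\qquad\text{for all }x\in X,\ s>0,
\end{equation}
with $C_0=C_0(p)>1$. Define
\begin{gather*}
A(\vec g,\vec g\,')=\int\vec g^{\,T}\Sigma_s\,\vec g\,'\,d\rho_X,\qquad
\hat A(\vec g,\vec g\,')=\frac1n\sum_i(\vec g^{\,T}\hat\Sigma_s\,\vec g\,')(x_i),\\
\xi(\vec g)=\frac1{n^2c_s}\sum_{i,j}\omega^s(x_j-x_i)(\epsilon_j-\epsilon_i)\,\vec g(x_i)\cdot(x_j-x_i).
\end{gather*}
We abbreviate $A(\vec g,\vec g)$ to $A(\vec g)$, and likewise for $\hat A$. Because the model is linear,
\begin{equation}\label{expand}
\EZ(\vec f)=\hat A(\vec f-b)-2\xi(\vec f-b)+\text{const}.
\end{equation}
For $\vec g\in\HH^p+\mathbb R^p$ put $\|\vec g\|_*=\|\vec g\|+n^{-3}\inf\{\Omega(\vec f):\vec g-\vec f\text{ is constant}\}$. Let $\delta=(1-\gamma p)/5$.

\begin{lemma}\label{lem:sample}
W.h.p., the following hold for all $s\ge n^{-\gamma}$.
\begin{enumerate}
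\item[\rm(i)] For all $x\in X$, $\|\hat\Sigma_s(x)-\Sigma_s(x)\|_{\rm op}\le n^{-2\delta}$ and $\frac1n\sum_j\omega^s(x_j-x)\le C\bar s^{\,p}$.
\item[\rm(ii)] For all $\vec g,\vec g\,'\in\HH^p+\mathbb R^p$, $|(\hat A-A)(\vec g,\vec g\,')|\le n^{-\delta}\|\vec g\|_*\|\vec g\,'\|_*$ and $|\xi(\vec g)|\le n^{-2/5}\|\vec g\|_*$.
\end{enumerate}
\end{lemma}

\begin{proof}
The sums below are Lipschitz in $(x,s^{-2})\in X\times[0,n^{2\gamma}]$ with constants polynomial in $n$. A union bound over a net of polynomial size therefore makes each exponential tail bound uniform.

The entries of $\hat\Sigma_s(x)$, and the quantity $\frac1n\sum_j\bar s^{-p}\omega^s(x_j-x)$, are averages of variables bounded by $C\bar s^{-p}$ with absolute means at most $C$. By Bernstein's inequality their deviations are at most $C\sqrt{n^{\gamma p-1}\log n}$. This proves (i). By (i) and the Cauchy--Schwarz inequality,
\begin{equation}\label{first}
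\frac1{nc_s}\sum_j\omega^s(x_j-x)|x_j-x|\le Cn^\gamma .
\end{equation}
So $\xi(\vec g)=\frac1n\sum_i\epsilon_i\xi_i$, where the $\xi_i$ do not depend on the noise and $|\xi_i|\le Cn^\gamma\|\vec g\|_\infty$.

Fix a small $\zeta>0$. The unit ball of $\HH$ is bounded in every $C^m(X)$. By Jackson's theorem, every $f\in\HH$ is within $n^{-5}\|f\|_K$, in the supremum norm, of the span of a fixed set of at most $n^\zeta$ orthonormal tensor Legendre polynomials. This set contains $1$, and its members are bounded by $n^\zeta$. On these polynomials times coordinate vectors, (i) and Hoeffding's inequality give
\[
|\hat A-A|\le Cn^{2\zeta-2\delta},\qquad|\xi|\le n^{\gamma+\zeta-1/2}\log n .
\]
Passing to unit vectors of the span costs a factor $pn^\zeta$. The approximation remainders are covered by the second term of $\|\cdot\|_*$, since $A$ and $\hat A$ are bounded by $C$, and $\xi$ by $Cn^\gamma$, in the supremum norm. As $\gamma<1/15$, a small enough $\zeta$ gives (ii).
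\end{proof}

\subsubsection{Small Regularization Parameters}

The bias that we exploit can be reduced by taking $\lambda$ extremely small. The next lemma shows that sparsity is then lost.

\begin{lemma}\label{lem:small}
W.h.p., for all $s\ge n^{-\gamma}$ and $0<\lambda\le n^{-3/4}$, SGL discards at most $12$ variables.
\end{lemma}

\begin{proof}
Condition on a design that satisfies Lemma~\ref{lem:sample}(i) and the bound on $\hat A-A$, and whose first coordinates are $n^{-3}$-separated. This holds w.h.p. Put $Y_{ij}=y_j-y_i$ and $(\DD\vec f)_{ij}=\vec f(x_i)\cdot(x_j-x_i)$. Give $\mathbb R^{n\times n}$ the weighted inner product for which $\EZ(\vec f)=\|Y-\DD\vec f\|_s^2$.

Fix a set $J$ of $13$ variables. Let $\vec f$ solve \eqref{sgl} under the constraint $f^j=0$ for $j\in J$, and put
\[
R=Y-\DD\vec f,\qquad\Gamma=\big(\langle R,\DD\ee_j\rangle_s\big)_{j\in J}\in\mathbb R^{J}.
\]
Then $\|R\|_s\le\|Y\|_s\le Cn^\gamma$ and $\|\DD\ee_j\|_s\le C$. Optimality gives, for every feasible $\vec f\,'$,
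\begin{equation}\label{vi}
2\langle R,\DD(\vec f\,'-\vec f)\rangle_s\le\lambda\big(\Omega(\vec f\,')-\Omega(\vec f)\big).
\end{equation}

\emph{Discarding $J$ makes $\Gamma$ small.} If SGL discards $J$, then $R$ is also the unconstrained residual. Hence $|\langle R,\DD(h_n\ee_j)\rangle_s|\le\lambda\|h_n\|_K/2$ for all $j$. Moreover $\|\DD((h_n-1)\ee_j)\|_s^2=\hat A((h_n-1)\ee_j)\le Cn^{-2}$. By \eqref{hn}, $|\Gamma|\le n^{-3/4+o(1)}$.

\emph{Reduction to a net.} Suppose that $s^{-2}$ and $\log\lambda$ change by at most $1/n$, and denote the new quantities by primes. Each weight divided by $\lambda$ changes by a factor $1+O(1/n)$. Adding the two inequalities \eqref{vi}, each divided by its own $\lambda$, gives
\[
\|R-R'\|_s^2\le\frac\lambda{\lambda'}\langle R',R-R'\rangle_{s'}-\langle R',R-R'\rangle_s\le\frac Cn\|R'\|_s\|R-R'\|_s .
\]
So $|\Gamma-\Gamma'|\le Cn^{\gamma-1}\le n^{-3/4}$.

Next let $R_0$ be the residual of the constrained least squares fit with free values $\vec f(x_i)$ and no penalty. These values are $O(n^\gamma)$ by Lemma~\ref{lem:sample}(i), \eqref{elliptic} and \eqref{first}. Since $\|\chi(x)(x^1)^k\|_K\le\sigma^k\sqrt{k!}$, Lagrange interpolation in $x^1$ realizes them with $\Omega\le e^{Cn\log n}$. Therefore
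\[
\|R-R_0\|_s^2=\|R\|_s^2-\|R_0\|_s^2\le\lambda e^{Cn\log n}.
\]
For each $s$, all $\lambda\le e^{-2Cn\log n}$ thus give the same $\Gamma$ up to $n^{-1}$. We obtain a deterministic net of $n^{3+2\gamma+o(1)}$ pairs $(s,\lambda)$ and a deterministic $\vartheta_n=n^{-3/4+o(1)}$ with the following property. If $J$ is discarded anywhere in the stated range, then $|\Gamma|\le\vartheta_n$ at some point of the net.

\emph{Anti-concentration.} Fix a point of the net. For $a\in\mathbb R^p$ supported on $J$, shift the noise to $\epsilon_i'=\epsilon_i+a\cdot x_i$, so that $Y'=Y+\DD a$. Adding the two inequalities \eqref{vi} gives
\begin{equation}\label{mono}
(\Gamma'-\Gamma)\cdot a\ \ge\ \|R'-R\|_s^2=\hat A(a-\vec f\,'+\vec f)\ \ge\ c|a|^2 .
\end{equation}
The last step uses $\hat\Sigma_s\succeq cI$ and the fact that the $J$-components of $\vec f$ and $\vec f\,'$ vanish.

Let $\varrho_n=n^{-1/2}/\log n$. Let $\mathcal G$ be the set of noise vectors at which no shift with $|a|\le\varrho_n$ reduces the joint density by more than a factor $2$. W.h.p.\ $\min_i(1-|\epsilon_i|)\ge n^{-1/3}$. On that event, Taylor's formula bounds the change in the log density by
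\[
\varrho_n\Big|\sum_i\frac{6\epsilon_i}{1-\epsilon_i^2}\,x_i\Big|+C\varrho_n^2\sum_i(1-|\epsilon_i|)^{-2}.
\]
This tends to zero in mean, so $\mathbb P(\mathcal G)\to1$, uniformly in the design.

Choose $c(\varrho_n/\vartheta_n)^{13}$ shifts with $|a|\le\varrho_n$ that are $C\vartheta_n$-separated. By \eqref{mono}, the corresponding translates of $\mathcal G\cap\{|\Gamma|\le\vartheta_n\}$ are disjoint. Each has at least half the probability of this set, which is therefore at most $n^{-13/4+o(1)}$. Since $3+2\gamma<13/4$, a union bound over the net and over $J$ completes the proof.
\end{proof}

\subsubsection{Bias of the Leading Direction}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We work on the events of Lemmas~\ref{lem:sample} and~\ref{lem:small}. Consider any tuning in the definition of $\Delta_n^*$. Then $\lambda\ge n^{-3/4}$, and we may assume $\Delta(\fZ)\le\beta/4$.

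Put $d_j=\|f^j_{\mathcal Z}\|_K$. Let $\mu$ be the largest eigenvalue of $\Xi(\fZ)$ and $\hat b$ its unit eigenvector. Then $|\hat b^1|\ge1/2$, $|\hat b^2|\ge\beta/2$ and $\mu(\hat b^j)^2\le d_j^2\le\mu$. Hence
\begin{equation}\label{norms}
\mu\le4d_1^2,\qquad d_j\le2d_1\ \text{ for all }j,\qquad d_2\ge\beta d_1/2>0 .
\end{equation}
In particular, some variable $k\ge3$ is discarded. Define
\[
T(\vec f)=(\beta\ee_1-\ee_2)^T\,\Xi(\vec f)\,b=\langle\beta f^1-f^2,\ f^1+\beta f^2\rangle_K .
\]
The vectors $\beta\ee_1-\ee_2$ and $b$ are orthogonal. Splitting each of them along $\hat b$ and its orthogonal complement gives
\begin{equation}\label{Tdelta}
|T(\fZ)|\le2|b|^2\mu\,\Delta(\fZ)\le Cd_1^2\,\Delta(\fZ).
\end{equation}
It remains to bound $T(\fZ)$ from below.

\medskip\noindent\emph{Step 1: $d_1\ge c_1>0$ when $\beta$ is small.} Assume $d_1\le1$. By optimality,
\[
\sup_{\|h\|_K\le1}\big|\hat A(\fZ-b,h\ee_j)-\xi(h\ee_j)\big|=\lambda/2\qquad\text{for }j=1,2 .
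\]
By Lemma~\ref{lem:sample} and \eqref{norms}, the left side is $m_j+O(d_1+\beta)+o(1)$, where
\[
m_j=\Big\|\int(\Sigma_s)_{1j}(x)K(x,\cdot)\,d\rho_X(x)\Big\|_K .
\]
From \eqref{elliptic} we have $|(\Sigma_s)_{12}|\le(1-C_0^{-2})\big((\Sigma_s)_{11}+(\Sigma_s)_{22}\big)/2$. The kernel is pointwise positive and invariant under exchanging the first two coordinates. Hence $m_2\le(1-C_0^{-2})m_1$ and $m_1\ge c$. So $d_1+\beta\ge c$, which proves the claim.

\medskip\noindent\emph{Step 2: comparison with a weighted ridge problem.} Comparing $\fZ$ with $0$ gives $\lambda\Omega(\fZ)\le Cn^{2\gamma}$, so $\Omega(\fZ)\le n$. Now compare $\fZ$ with $h_nb$, using \eqref{expand}, Lemma~\ref{lem:sample} and $\lambda\ge n^{-4/5}$. This gives
\[
\|\fZ-b\|_*^2+\lambda\Omega(\fZ)\le\lambda n^{o(1)} .
\]
Put $\lambda_j=\lambda/(2d_j)\in(0,\infty]$, so that $\lambda_j\ge\lambda n^{-o(1)}\ge1/n$. Let $\vec g$ minimize
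\begin{equation}\label{ridge}
A(\vec f-b)+\sum_j\lambda_j\|f^j\|_K^2 ,
\end{equation}
where $\lambda_j=\infty$ forces $f^j=0$. Let $\vec w=\fZ-\vec g$. Subtracting the two stationarity equations in the direction $\vec w$ gives
\[
Q:=A(\vec w)+\sum_j\lambda_j\|w^j\|_K^2=\xi(\vec w)+(A-\hat A)(\fZ-b,\vec w)
\le\big(n^{-2/5}+n^{-\delta+o(1)}\sqrt\lambda\big)\|\vec w\|_* .
\]
Since $\|\vec w\|_*\le C\sqrt Q$, we get $\Omega(\vec w)\le n^{o(1)}\sqrt{Q/\lambda}\le n^{o(1)}(n^{3/8-2/5}+n^{-\delta})$. Thus
\begin{equation}\label{compare}
\|\Xi(\fZ)-\Xi(\vec g)\|_{\rm op}\le n^{-c}.
\end{equation}

By linearity $\vec g=\vec u+\beta\vec v$, where $\vec u$ and $\vec v$ minimize \eqref{ridge} with $b$ replaced by $\ee_1$ and $\ee_2$. The reflection $x^1\mapsto-x^1$, acting on vector fields, preserves $A$ and the penalty. By uniqueness of the minimizers, $u^1,v^2$ are even in $x^1$ and $u^2,v^1$ are odd. Even and odd functions are orthogonal in $\HH$. Consequently
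\begin{align}
T(\vec g)/\beta&=\langle u^1-v^2,u^1+\beta^2v^2\rangle_K+\langle\beta^2v^1-u^2,v^1+u^2\rangle_K\nonumber\\
&\ge\tfrac{1+\beta^2}2\big(\|u^1\|_K^2-\|v^2\|_K^2\big)-\|u^2\|_K^2-\|u^2\|_K\|v^1\|_K .\label{Tlow}
\end{align}

\medskip\noindent\emph{Step 3: the case $\lambda_1\le t_*$, for a small constant $t_*\le1$ chosen below.} For $l=1,2$ let
\[
B_l(h)=\min_{(f^j)_{j\ne l}}\Big\{A\Big(h\ee_l+\sum_{j\ne l}f^j\ee_j\Big)+\sum_{j\ne l}\lambda_j\|f^j\|_K^2\Big\}.
\]
By \eqref{elliptic}, these forms satisfy the hypothesis of Lemma~\ref{lem:form}. The function $u^1$ minimizes $\|f\|_K^2+B_1(f-1)/\lambda_1$, and $B_1(u^1-1)\ge\lambda_2\|u^2\|_K^2$. The analogous statements hold for $v^2$ and $B_2$. Lemma~\ref{lem:form} gives
\begin{equation}\label{uv}
\begin{gathered}
V(C_0\lambda_1)-C\psi(\lambda_1)\le\|u^1\|_K^2\le V(\lambda_1/C_0),\qquad\|v^2\|_K^2\le V(\lambda_2/C_0),\\
\|u^2\|_K^2\le C\frac{\lambda_1}{\lambda_2}\psi(\lambda_1),\qquad\|v^1\|_K^2\le C\frac{\lambda_2}{\lambda_1}\psi(\lambda_2).
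\end{gathered}
\end{equation}
By \eqref{norms}, $1/2\le\lambda_2/\lambda_1\le2/\beta$. Recall that $\psi/V\to0$. For small $t_*$, \eqref{compare} and \eqref{uv} therefore give
\[
d_1^2\asymp V(\lambda_1),\qquad d_2^2\le C\psi(\lambda_1)+C\beta^2V(\lambda_1)+o(1).
\]
So for any given $N\ge2$, taking $t_*$ and $\beta$ small ensures $\lambda_2/\lambda_1=d_1/d_2\ge C_0^2N$. Put
\[
H=V(C_0\lambda_1)-V(\lambda_2/C_0)=\int_{C_0\lambda_1}^{\lambda_2/C_0}\psi(t)\frac{dt}t .
\]
The top dyadic interval of this integral gives $H\ge c\psi(\lambda_2)$. After decreasing $t_*$, \eqref{slow} gives $H\ge C_1^{-1}\psi(\lambda_1)\log N$. Inserting \eqref{uv} into \eqref{Tlow} yields
\[
T(\vec g)/\beta\ge\frac H2-C\psi(\lambda_1)-C\sqrt{\psi(\lambda_1)\psi(\lambda_2)}\ge H\Big(\frac12-\frac C{\sqrt{\log N}}\Big),
\]
where $C$ does not depend on $N$. Fix $N$ so that the last factor is at least $1/4$, and then fix $t_*$. We obtain $T(\vec g)\ge c\beta\psi(\lambda_1)$. Since $\lambda_1\in[1/n,1]$, we have $\psi(\lambda_1)\ge n^{-o(1)}$, and the error \eqref{compare} is negligible. By \eqref{Tdelta}, $\Delta(\fZ)\ge c\beta\psi(\lambda_1)/V(\lambda_1)$.

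\medskip\noindent\emph{Step 4: the case $\lambda_1>t_*$.} Step 1 gives $\lambda\ge2c_1t_*$. Comparison with $0$ in \eqref{expand} then gives $\Omega(\fZ)\le C$. On the set $\{\Omega\le C\}$, uniformly,
\[
\EZ(\vec f)=A(\vec f-\ee_1)+\text{const}+O(\beta)+o(1).
\]
Let $\pi$ act on vector fields by exchanging coordinate $2$ with the discarded coordinate $k$. It preserves $A$, $\Omega$ and $\ee_1$. Comparing $\fZ$ with $(\fZ+\pi\fZ)/2$ gives $A(\fZ-\pi\fZ)\le C\beta$. The second component of $\pi\fZ$ is zero, so $\|f^2_{\mathcal Z}\|\le C\sqrt\beta$. Comparing $\fZ$ with the field obtained by deleting $f^2_{\mathcal Z}$ now gives $\lambda d_2\le C\sqrt\beta$. Thus $d_2\le C\sqrt\beta$ and $\lambda_2\ge c\beta^{-1/2}$.

Comparing $\vec u$ and $\vec v$ with $0$ shows that $\lambda_j\|u^j\|_K^2\le C$ and $\lambda_j\|v^j\|_K^2\le C$. Hence
\[
\langle g^1,g^2\rangle_K=\beta\langle u^1,v^2\rangle_K+\beta\langle v^1,u^2\rangle_K=O(\beta^{5/4}).
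\]
By \eqref{compare} and Step 1, for small $\beta$,
\[
T(\fZ)=\beta(d_1^2-d_2^2)-(1-\beta^2)\langle f^1_{\mathcal Z},f^2_{\mathcal Z}\rangle_K\ge\beta d_1^2/2 .
\]
So $\Delta(\fZ)\ge c\beta$. Since $\psi\le V$, the proposition follows.
\end{proof}

\subsection{The Upper Bound}

We use the integral operator approach of \cite{MZ}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $\eta=s^\theta$ and $d\nu=(2\pi)^{p/2}q^2dx$. Let $Lg=\int g(x)K(x,\cdot)\,d\nu(x)$, acting componentwise on vector fields. Write $\EZ(\vec f)=\langle\vec f,\hat L\vec f\rangle_K-2\langle\vec z,\vec f\rangle_K+\text{const}$. We claim that, with probability at least $1-1/n$,
\begin{equation}\label{op}
\|\hat L-L\|_{\HH^p\to\HH^p}+\|\vec z-L\nabla f_\rho\|_K\le C\eta .
\end{equation}
Both $\hat L$ and $\vec z$ are averages, over pairs of observations, of terms with Hilbert--Schmidt or Hilbert norm at most $Cs^{-p-1}$. By the Efron--Stein and McDiarmid inequalities, their deviations from their means are at most $Cs^{-p-1}\sqrt{\log n/n}\le C\eta$. By the Taylor bound, the means are, up to $O(s)$,
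\[
\vec f\mapsto\int\Sigma_s(x)\vec f(x)K(x,\cdot)\,d\rho_X(x)\qquad\text{and}\qquad\int\Sigma_s(x)\nabla f_\rho(x)K(x,\cdot)\,d\rho_X(x).
\]
Finally, $\|\Sigma_s(x)-(2\pi)^{p/2}q(x)I\|_{\rm op}\le Cs^\theta+Ce^{-d(x,\partial X)^2/(4s^2)}$, and the last term has $\rho_X$-integral $O(s)$. This proves \eqref{op}. The rest of the argument holds on this event for every $\lambda\in[\eta^{1/2},\eta^{1/4}]$.

\emph{Gradient error.} Let $M=1+\Omega(\vec g_n)\le n^{o(1)}$. Under (C2) we take $\vec g_n=\nabla f_\rho$, so that $M$ is constant. On $\{\Omega\le2M\}$,
\[
\EZ(\vec f)=\|\vec f-\nabla f_\rho\|_{L^2_\nu}^2+\text{const}+O(\eta M^2).
\]
Since $\eta M=o(\lambda)$, the objective is larger on $\{\Omega=2M\}$ than at $\vec g_n$. By convexity $\Omega(\fZ)\le2M$, and then $\|\fZ-\nabla f_\rho\|^2_{L^2_\nu}\le C\lambda M$. The inequality $\|g\|^2_{L^2_{\rho_X}}\le C\|g\|_\infty\|g\|_{L^2_\nu}$ gives the polynomial rate.

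\emph{Selection.} Put $d_j=\|f^j_{\mathcal Z}\|_K$. By \eqref{op}, the optimality conditions read
\[
L(\partial_jf_\rho-f^j_{\mathcal Z})=\tfrac\lambda2w_j+O(\eta M)\quad\text{in }\HH,
\]
where $\|w_j\|_K\le1$, and $w_j=f^j_{\mathcal Z}/d_j$ if $d_j>0$. If an irrelevant variable were selected, the inner product with $w_j$ would give $0\ge\lambda/2-C\eta M$, which is false. By (C2$'$), each $\partial_jf_\rho$ lies in the closure of $\HH$ in $L^2_\nu$, on which $L$ is injective. For relevant $j$ it follows that $\|Lf^j_{\mathcal Z}\|_K\ge c$, and so $d_j\ge c$. Thus the selection is exact. With $\lambda_j=\lambda/(2d_j)$ we also obtain, for relevant $j$,
\begin{equation}\label{repr}
\big\|f^j_{\mathcal Z}-(L+\lambda_j)^{-1}L\,\partial_jf_\rho\big\|_K\le C\eta M^2/\lambda\le n^{-c}.
\end{equation}

\emph{Ridge refit.} Let $\vec h_t=(L+t)^{-1}L\nabla f_\rho$. For $a\in\mathbb R^p$,
\[
a^T\Xi(\vec h_t)a=\big\langle a\cdot\nabla f_\rho,\ L(L+t)^{-2}(a\cdot\nabla f_\rho)\big\rangle_{L^2_\nu}.
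\]
So the range of $\Xi(\vec h_t)$ is exactly the EDR space for every $t$. Its $r$th eigenvalue $\Lambda(t)$ is positive and nonincreasing in $t$. The Davis--Kahan theorem \cite{DK} gives
\begin{equation}\label{dk}
\Delta(\vec f)\le2\|\Xi(\vec f)-\Xi(\vec h_t)\|_{\rm op}/\Lambda(t).
\end{equation}
Comparison with $\vec g_n$ shows that $\|\vec h_\lambda\|_K\le CM$. The ridge normal equations and \eqref{op} then give $\|\vec f_{\rm ridge}-\vec h_\lambda\|_K\le C\eta M/\lambda$. With \eqref{dk}, this completes (a).

\emph{Directions of SGL.} Suppose that $\lambda_j\asymp t$ for all relevant $j$. For $\mu\ge0$,
\[
\Big|\frac\mu{(\mu+\lambda_j)(\mu+\lambda_k)}-\frac\mu{(\mu+t)^2}\Big|\le\frac{Ct}{(\mu+t)^2}.
\]
Hence \eqref{repr} and \eqref{dk} imply
\begin{equation}\label{up}
\Delta(\fZ)\le C\,\frac{\Psi(t)+n^{-c}}{\Lambda(t)},\qquad\Psi(t)=t\|(L+t)^{-1}\nabla f_\rho\|^2_{L^2_\nu}.
\end{equation}
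Under (C2), the relevant $d_j$ are of order one, so we may take $t=\lambda$. Averaging over $U$ gives
\[
\mathbb E\Delta(\fZ)\le\frac C{\log n}\int_{\eta^{1/2}}^{\eta^{1/4}}\Psi(t)\frac{dt}t+Cn^{-c}.
\]
Moreover $\int_0^\infty\Psi(t)\,dt/t=\|L^{-1/2}\nabla f_\rho\|^2_{L^2_\nu}\le\sum_j\|\partial_jf_\rho\|_K^2<\infty$. This proves the rate $o(1/\log n)$. A given $t$ lies in the range of integration only when $\log n$ lies in an interval of the form $[\tau,2\tau]$. The sum of $1/(n\log n)$ over such $n$ is bounded uniformly in $\tau$, which proves the summability.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{The spectrum of the exponential kernel}

Fix $\sigma\ge5$ and let $\FF$ be the RKHS of $e^{x\cdot x'/\sigma^2}$. Expand $1/\chi=\sum_ka_k\varphi_k$ in $L^2_{\rho_X}$, where the $\varphi_k$ are $\FF$-orthonormal eigenfunctions of this kernel with eigenvalues $\mu_k$. If $\kappa=0$, multiplication by $\chi$ is an isometry from $\FF$ onto $\HH$. Lemma~\ref{lem:form} with $B(g)=\|g/\chi\|^2$ then gives
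\begin{equation}\label{spec}
V(t)\asymp\sum_ka_k^2\frac{\mu_k}{\mu_k+t},\qquad\psi(t)\asymp\sum_ka_k^2\frac{t\mu_k}{(\mu_k+t)^2}.
\end{equation}
The superexponential decay of such eigenvalues is classical \cite{Widom}. We also need two-sided bounds on each coefficient. Put $F(i)=\log\big((2\sigma)^{4i}(2i)!\big)$.

\begin{lemma}\label{lem:eig}
Let $\varphi_0,\varphi_1,\dots$ be the even $\FF$-orthonormal eigenfunctions of $e^{xx'/\sigma^2}$ for the uniform distribution on $[-1,1]$, in order of decreasing eigenvalue $\mu_i$. Write $e^{x^2/(2\sigma^2)}=\sum_ia_i\varphi_i$. Then $\mu_i\asymp e^{-F(i)}$ and $a_i^2\asymp(i+1)^{-1/2}$.
\end{lemma}

\begin{proof}
The functions $e_i=x^{2i}/(\sigma^{2i}\sqrt{(2i)!})$ form an orthonormal basis of the even part of $\FF$. Let $P_k$ be the monic Legendre polynomials and put $Q_i=P_{2i}/(\sigma^{2i}\sqrt{(2i)!})$. The $Q_i$ are orthogonal in $L^2$. Since $\|P_k\|^2\asymp4^{-k}$ and $\|P_{k+2}\|\le\|x^2P_k\|\le\|P_k\|$, the numbers $D_i=\|Q_i\|^2$ satisfy $D_i\asymp e^{-F(i)}$ and $D_{i+1}\le\sigma^{-4}D_i$.

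With $l=k-2m$, the classical expansions are
\[
P_k=\sum_m\frac{(-1)^m\,k!\ x^l}{2^mm!\,l!\prod_{j=1}^m(2l+2m+2j-1)},\qquad
x^k=\sum_m\frac{k!\ P_l}{2^mm!\,l!\prod_{j=1}^m(2l+2j+1)} .
\]
Both products are at least $\sqrt{k!/l!}$. Let $W$ be the unit triangular matrix whose columns express the $Q_i$ in the basis $(e_i)$. The entries of $W$ and $W^{-1}$ on the $m$th superdiagonal are therefore at most $(2\sigma^2)^{-m}/m!$ in absolute value.

Fix $i$, and consider both $\ell^2$ and the norm $|z|_i=\sum_j2^{|j-i|}|z_j|$. In both, $W-I$ and its transpose have operator norm at most $e^{1/\sigma^2}-1<0.041$. So $E=W^TW-I$ has norm less than $0.09$.

If $\varphi_i$ is proportional to $\sum_jz_jQ_j$, its eigenvalue equation is $D_jz_j=\mu_i(z+Ez)_j$. The min-max principle gives $0.91\le D_i/\mu_i\le1.09$, which is the first claim. It also gives $|D_j/\mu_i-1|\ge1/2$ for $j\ne i$, and for those $j$,
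\[
z_j=(D_j/\mu_i-1)^{-1}(Ez)_j .
\]
Thus $z=z_i\delta_i+E'z$, where $\delta_i$ is the $i$th unit sequence and $E'$ has norm at most $0.18$ in both spaces. Hence $z_i\ne0$, and we normalize $z_i=1$. The Neumann series gives $|z-\delta_i|_i\le0.22$. So $w=Wz$ satisfies $|w-\delta_i|_i\le0.3$.

Finally, $e^{x^2/(2\sigma^2)}=\sum_jg_je_j$ uniformly on $[-1,1]$, with $g_j>0$, $g_j^2=4^{-j}\binom{2j}j\asymp(j+1)^{-1/2}$ and $g_j\le2^{|j-i|}g_i$. Since $\langle e_j,\varphi_i\rangle_{L^2}=\mu_i\langle e_j,\varphi_i\rangle_\FF$, we obtain $|a_i|=|\sum_jg_jw_j|/\|w\|_{\ell^2}\asymp g_i$.
\end{proof}

In one dimension, the gaps between the numbers $F(i)$ grow without bound. The next lemma shows that tensor products fill these gaps evenly. For $\ii\in\{0,1,\dots\}^p$ put $F(\ii)=\sum_lF(i_l)$, and give $\ii$ the weight $\prod_l(i_l+1)^{-1/2}$.

\begin{lemma}\label{lem:count}
Let $p\ge2$ and $\ell=\tau/\log\tau$. For large $\tau$, the total weight of the $\ii$ with $F(\ii)\in[\tau,\tau+3]$ is of order $\ell^{p/2}/\tau$.
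\end{lemma}

\begin{proof}
First let $p=2$, where the claimed order is $1/\log\tau$. By symmetry, write $\ii=(m-j,j)$ with $j\le m/2$. Then $F(\ii)=F(m)-E_m(j)$, where $E_m(j)=\log\binom{2m}{2j}\le m\log4$. Every solution has $m\asymp\ell$, and in this range $F(m+1)-F(m)\asymp\log\tau$. The steps in $j$ are
\[
E_m(j+1)-E_m(j)=\log\frac{(2m-2j)(2m-2j-1)}{(2j+1)(2j+2)} .
\]

For $m/4\le j\le m/2$, the steps are smaller than $3$, and $E_m$ runs from below $1.15m$ to above $1.35m$. So each $m$ with $F(m)-\tau\in[1.2m,1.3m]$ gives a solution, of weight at least $c/\ell$. There are at least $c\ell/\log\tau$ such $m$. This proves the lower bound.

For the upper bound, let $J\le C\ell$ run over powers of two. Consider first the solutions with $j\le m/4$ and $J\le j+1<2J$. The steps are at least $1$, so there are $O(1)$ solutions for each $m$. Since $E_m(j)\le CJ^{3/4}\ell^{1/4}$, the index $m$ takes $O(1+J^{3/4}\ell^{1/4}/\log\tau)$ values. Each solution has weight $O((J\ell)^{-1/2})$, and the sum over $J$ is $O(1/\log\tau)$.

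Consider next the solutions with $j>m/4$ and $J\le m-2j+1<2J$. The steps are at least $cJ/\ell$, so there are $O(\min(J,\ell/J))$ solutions for each $m$. Since $0\le\log\binom{2m}m-E_m(j)\le CJ^2/\ell$, the index $m$ takes $O(1+J^2/(\ell\log\tau))$ values. Summing over $J$ gives $O(\sqrt\ell+\ell/\log\tau)$ solutions, each of weight $O(1/\ell)$. This settles $p=2$.

For $p>2$, the indices $\ii'=(i_3,\dots,i_p)$ with $F(\ii')\le\tau/2$ have total weight of order $\ell^{p/2-1}$. So do those with $F(\ii')\le\tau+3$. Applying the case $p=2$ at $\tau-F(\ii')$ to the former gives the lower bound. For the upper bound we may assume, at the cost of a factor $p$, that $i_1$ is the largest index. Then $\tau-F(\ii')\ge\tau/p-3$, and the case $p=2$ applies again.
\end{proof}

\subsection{The Gaussian kernel}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
For $K_\sigma$, the eigenfunctions in \eqref{spec} are the tensor products $\varphi_\ii$ of those in Lemma~\ref{lem:eig}. Their eigenvalues are of order $e^{-F(\ii)}$, and $a_\ii^2$ has the order of the weight of $\ii$. By Lemma~\ref{lem:count},
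\[
\psi(e^{-\tau})\asymp\sum_\ii a_\ii^2e^{-|\tau-F(\ii)|}\asymp\frac{\ell^{p/2}}\tau,\qquad V(e^{-\tau})\asymp\ell^{p/2}.
\]
Adding $1$ to the kernel is a rank-one change of $L_K$. By the Sherman--Morrison formula, it replaces $V$ by $V/(1+V)$, and hence $\psi$ by $\psi/(1+V)^2$. So for $1+K_\sigma$,
\[
\psi(e^{-\tau})\asymp\ell^{-p/2}/\tau,\qquad V(e^{-\tau})\asymp1 .
\]
Both kernels satisfy the hypotheses of Proposition~\ref{prop:lower}, which gives the lower bounds.

For the upper bounds, use the tuning of Theorem~\ref{thm:upper} with $\theta=1$. It has $s\ge n^{-\gamma}$ and w.h.p.\ discards $p-2\ge13$ variables. Here $\nu$ is a constant multiple of $\rho_X$, and $\psi=o(V)$. Hence $\Psi\asymp\psi$ and $\Lambda(t)\asymp\|(L+t)^{-1}L1\|_K^2\asymp V(t)$ for small $t$. Both $\lambda_1$ and $\lambda_2$ lie in $[1/n,n^{-c}]$, where $V$ varies by a bounded factor. So \eqref{repr} gives $d_1\asymp d_2$, and therefore $\lambda_1\asymp\lambda_2$. Now \eqref{up} with $t=\lambda_1$ gives $\Delta(\fZ)\le C\psi(\lambda_1)/V(\lambda_1)\le C\alpha_n$.
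\end{proof}

\subsection{Kernels with a prescribed rate}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
For $k\ge1$ put
\[
\bar\alpha_k=\alpha_{\lfloor e^{4k}\rfloor}+k^{-2},\qquad\Pi_k=\exp\Big(\sum_{l<k}\bar\alpha_l\Big),\qquad a_k=\sqrt{\bar\alpha_k\Pi_k}.
\]
Then $k^{-2}\le a_k^2\le e^{o(k)}$, $a_{k+1}^2\le e^{\bar\alpha_k}a_k^2$ and $a_k^2\le\Pi_{k+1}-\Pi_k$.

By Lemma~\ref{lem:count}, for each large $k$ there is an $\ii$ with $F(\ii)\in[4k,4k+3]$. Let $\varphi^{(k)}$ be the sum of $\varphi_{\ii}$ over the permutations of $\ii$, normalized in $\FF$. These eigenfunctions are orthonormal, are invariant under permutations and sign changes, and have eigenvalues of order $e^{-4k}$. They are bounded in every Sobolev norm and have $L^2$ norm $O(e^{-2k})$. By interpolation, $\|\varphi^{(k)}\|_{C^m(X)}\le C_me^{-k}$ for every $m$. The top eigenfunction $\varphi_{\mathbf 0}$ can be taken strictly positive on $X$, by the Perron--Frobenius theorem. Hence, for large $k_0$,
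\[
1/\chi=\varphi_{\mathbf0}+\sum_{k\ge k_0}a_k\varphi^{(k)}
\]
defines a positive, invariant $C^\infty$ function. Let $K$ be the kernel \eqref{kernel} with this $\chi$ and $\kappa=0$. By \eqref{spec}, for $\tau\ge0$,
\[
\psi(e^{-\tau})\asymp\tilde\psi(\tau):=e^{-\tau}+\sum_{k\ge k_0}a_k^2e^{-|\tau-4k|},\qquad
V(e^{-\tau})\asymp1+\sum_{k\ge k_0}a_k^2\min(1,e^{\tau-4k}).
\]

For large $\tau$ we have $c\tau^{-2}\le\tilde\psi(\tau)\le e^{o(\tau)}$. For fixed $j$, the inequality $a_{k+j}^2\le2a_k^2$ holds for all but finitely many $k$. Thus $\tilde\psi(\tau+4j)\le2\tilde\psi(\tau)+O_j(e^{-\tau})\le3\tilde\psi(\tau)$ for large $\tau$. Since $\log\tilde\psi$ is $1$-Lipschitz, the hypotheses of Proposition~\ref{prop:lower} hold.

With $k=\lfloor\tau/4\rfloor$ large, the displayed estimates give $\psi(e^{-\tau})\ge c\bar\alpha_k\Pi_k$ and $V(e^{-\tau})\le C\Pi_k$. If $\tau\le\log n$, then $\bar\alpha_k\ge\alpha_n$. Proposition~\ref{prop:lower} now gives $\Delta_n^*\ge c\alpha_n$ w.h.p., together with (C2$'$). Condition (C1) holds with $\theta=1$.

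If $\sum_n\alpha_n/n<\infty$, then $\sum_k\bar\alpha_k<\infty$ by Cauchy condensation, and so $\sum_ka_k^2<\infty$. Hence $1/\chi\in\FF$ and $1\in\HH$, which is (C2).
\end{proof}

\section{Discussion}\label{sec:discussion}

The logarithmic rate comes from combining the sum-of-norms penalty with the RKHS Gram matrix, and changing either one removes it. A ridge refit applies the same spectral filter to every partial derivative, so its regularization bias stays inside the EDR space. The $L^2_{\rho_X}$ Gram matrix of $\fZ$ also converges polynomially, by the gradient bound in Theorem~\ref{thm:upper}(a). Both changes keep the sparse loadings that motivate SGL.

Our lower bounds concern regression in the Euclidean setting with fixed $p$. They do not cover bandwidths below $n^{-\gamma}$ or tunings that discard fewer than $13$ variables. The number $13$ enters only through Lemma~\ref{lem:small}: for $\lambda\ge n^{-3/4}$, the proof needs just one discarded variable. We have not optimized this number or the restriction $\sigma\ge5$. It would be interesting to know whether the same rates hold for the classification and manifold versions of SGL.

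\end{document}
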